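\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\R_{+}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}

\title{Quadratic ISS Lyapunov functions for linear systems\\ with Banach input spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study input-to-state stability (ISS) of exponentially stable linear systems with a complex Hilbert state space and a complex Banach input space $U$. Mironchenko and Schwenninger showed that a coercive quadratic $L^2$-ISS Lyapunov function exists if the semigroup is analytic and similar to a contraction semigroup, and the input operator is $p$-admissible with $p<2$. We prove that, for $1<p<2$, analyticity can be removed from this theorem if and only if $U^*$ has cotype~2. The theorem extends to $p=2$, with or without analyticity, if and only if $U$ is isomorphic to a Hilbert space. The cotype condition also characterizes the input spaces for which every linear ISS system on a Hilbert space has a quadratic, possibly non-coercive, ISS Lyapunov function. The two obstructions occur for a damped Schr\"odinger equation with $L^{4/3}$-valued inputs and for the planar heat equation with $L^1$-valued inputs.
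\end{abstract}

\noindent\textbf{Keywords:} input-to-state stability, converse Lyapunov theorems, admissible operators, cotype, factorization through Hilbert spaces

\noindent\textbf{Mathematics Subject Classification:} 93D25, 93D30, 93C25, 47D06, 46B09

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Son89}, expresses the internal stability of a system and its robustness against external inputs in a single estimate. For partial differential equations it is used to quantify the effect of distributed, pointwise and boundary disturbances; see the survey \cite{MiP20}. For linear systems, ISS with respect to $L^p$-inputs amounts to exponential stability of the semigroup together with $p$-admissibility of the input operator \cite{JNP18}.

ISS is usually verified by means of an \emph{ISS Lyapunov function}, and converse theorems tell us in which class of functions a search can succeed. Such theorems were proved for ordinary differential equations in \cite{SoW95} and for semilinear evolution equations with distributed inputs in \cite{MiW18}. Recently, Bachmann and Mironchenko \cite{BaM26} showed that every linear ISS system on a Banach space has a coercive Lipschitz continuous ISS Lyapunov function in implication form, even if its input operator is unbounded.

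The functions obtained in this generality are not quadratic. On a Hilbert space, quadratic functions are of particular interest because they turn the stability problem into an operator inequality. Non-coercive quadratic ISS Lyapunov functions were constructed in \cite{JMP20} under a compatibility condition between the generator and a solution of the Lyapunov inequality. When the input space is also a Hilbert space, the question belongs to the theory of dissipative systems \cite{Wil72,BHK21}.

The work closest to ours is that of Mironchenko and Schwenninger \cite{MiS23}. They consider an exponentially stable semigroup on a Hilbert space $X$ and an input operator $B$ on an arbitrary Banach space $U$. They show that a coercive quadratic $L^2$-ISS Lyapunov function can exist only if the semigroup is similar to a contraction semigroup and $B$ is $2$-admissible. Their main theorem is a partial converse: such a function exists if, in addition, the semigroup is \emph{analytic} and $B$ is $p$-admissible for some $p<2$. For analytic semigroups the latter condition means that $B\in L(U,X_{-\gamma})$ for some $\gamma<\frac12$, and they reach $\gamma=\frac12$ for self-adjoint generators. This leaves open whether analyticity is needed and whether $p=2$ is allowed.

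\medskip
\noindent\textbf{Contribution.}
\emph{We answer both questions for every input space. In each case the answer is a geometric condition on $U$.} All statements below concern exponentially stable semigroups on Hilbert spaces.

In Section~\ref{sec:positive} we remove analyticity whenever $U^*$ has cotype~2. This covers $L^s$-spaces with $2\le s\le\infty$, spaces of continuous functions and all spaces of type~2. The condition $p<2$ is weakened at the same time to a Dini condition on the $2$-admissibility constants. For these input spaces we also prove that ISS alone, without similarity to a contraction semigroup, yields a quadratic Lyapunov function, which may be non-coercive.

In Section~\ref{sec:negative} we show that the cotype condition is necessary. \emph{If $U^*$ does not have cotype~2, then there is a contraction semigroup and an input operator on $U$, $p$-admissible for every $p>1$, for which no quadratic ISS Lyapunov function exists, coercive or not.} The main step is a converse to Kwapie\'n's factorization theorem (Proposition~\ref{prop:converse}), for which we know no earlier reference. Its proof samples Gaussian vectors along a tree.

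In Section~\ref{sec:analytic} we return to analytic semigroups that are similar to contraction semigroups. We give a necessary and sufficient resolvent condition, valid for every $U$, which includes $B\in L(U,X_{-1/2})$ without self-adjointness. \emph{For each unbounded generator in this class, $2$-admissibility guarantees a coercive quadratic Lyapunov function if and only if $U$ is isomorphic to a Hilbert space.}

These results rest on a reduction to Hilbert input spaces, given in Section~\ref{sec:reduction}. After this reduction the Lyapunov functions are variants of the available storage and the required supply of Willems \cite{Wil72}, and we claim no novelty for that step. The new content is the determination of when the reduction is possible. Table~\ref{tab:summary} collects the results.

\medskip
\noindent\textbf{Notation.}
All spaces are complex, and inner products are linear in the first argument. The letter $H$, with or without an index, denotes a Hilbert space. We write $L(E,F)$ for the bounded operators from $E$ to $F$, $U^*$ for the dual of $U$, $\Rp=[0,\infty)$, $p'$ for the exponent conjugate to $p$, and $|\cdot|$ for the Euclidean norm. The symbol $\lesssim$ hides a constant independent of the variables in question.

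Throughout, $\gamma_1,\gamma_2,\dots$ are independent standard complex Gaussian variables, with $\E|\gamma_k|^2=1$. We use three standard facts, see \cite{LeT91}. The \emph{contraction principle} states that $\E\|\sum c_jZ_j\|\le\max|c_j|\,\E\|\sum Z_j\|$ for real $c_j$ and independent symmetric random vectors $Z_j$. \emph{Kahane's inequality} states that all finite moments of the norm of a Gaussian sum are comparable. \emph{Gaussian concentration} states that a $\Lambda$-Lipschitz real function $f$ of a standard complex Gaussian vector satisfies $\mathbb P(f>\E f+t\Lambda)\le e^{-t^2}$.

\section{Linear systems and quadratic Lyapunov functions}

We consider systems $\Sigma(A,B)$ of the form
\[
\dot x(t)=Ax(t)+Bu(t),\qquad t>0,
\]
under the following \emph{standing assumptions}. The operator $A$ generates an exponentially stable $C_0$-semigroup $T$ on a Hilbert space $X$, the input space $U$ is a Banach space, and $B\in L(U,X_{-1})$. Here $X_{-1}$ is the completion of $X$ in the norm $\|A^{-1}x\|$. We keep the symbols $A$ and $T$ for the extensions to $X_{-1}$ and put $M=\sup_{t\ge0}\|T(t)\|$. The mild solution is
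\[
\phi(t,x,u)=T(t)x+\int_0^tT(t-s)Bu(s)\,ds .
\]
The semigroup is \emph{similar to a contraction semigroup} if it is contractive for an equivalent Hilbert norm. It is \emph{left-invertible} if $T(1)$ is bounded below.

\begin{definition}[$p$-admissibility]
Let $p\in[1,\infty]$. The operator $B$ is \emph{$p$-admissible} if $\phi(t,0,u)\in X$ for all $t>0$ and $u\in L^p(0,t;U)$.
\end{definition}

We recall some standard facts from \cite{Wei89,JNP18}. It suffices to check admissibility for one $t>0$, and $p$-admissibility implies $r$-admissibility for $r\ge p$. Under the standing assumptions, $p$-admissibility is equivalent to $L^p$-ISS, and also to boundedness of
\[
\Phi u=\int_0^\infty T(t)Bu(t)\,dt
\]
as a map from $L^p(\Rp;U)$ to $X$. By ISS we mean $L^\infty$-ISS.

For $z\in D(A^*)$ the functional $\langle\cdot,z\rangle$ extends continuously to $X_{-1}$, and
\[
\psi_z(t)v=\langle T(t)Bv,z\rangle=\langle A^{-1}Bv,T(t)^*A^*z\rangle,\qquad v\in U,
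\]
defines a continuous function $\psi_z:\Rp\to U^*$. It satisfies
\begin{equation}\label{eq:duality}
\langle\Phi u,z\rangle=\int_0^\infty\psi_z(t)u(t)\,dt .
\end{equation}
Hence $B$ is $p$-admissible if and only if $\|\psi_z\|_{L^{p'}(\Rp;U^*)}\lesssim\|z\|$ for all $z$ in a core of $A^*$.

\begin{definition}[Quadratic $L^2$-ISS Lyapunov function, \cite{MiS23}]
Let $B$ be $\infty$-admissible. Let $V(x)=\langle Px,x\rangle$, where $P\in L(X)$ is self-adjoint and $V(x)>0$ for $x\neq0$. Then $V$ is a \emph{quadratic $L^2$-ISS Lyapunov function} for $\Sigma(A,B)$ if there are $a,b>0$ such that
\begin{equation}\label{eq:LF}
\dot V_u(x):=\limsup_{t\to0^+}\frac{V(\phi(t,x,u))-V(x)}{t}\le-a\|x\|^2+b\|u(0)\|^2
\end{equation}
for all $x\in X$ and $u\in C(\Rp;U)$. It is \emph{coercive} if $P$ is boundedly invertible.
\end{definition}

Our criteria involve the transfer function from the input to the state,
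\[
G(\lambda)=(\lambda-A)^{-1}B\in L(U,X),\qquad \re\lambda\ge0 .
\]
Note that $G(\lambda)v=\Phi(e^{-\lambda\cdot}v)$.

\begin{lemma}\label{lem:plancherel}
Let $\mu\ge0$ and $J\in L(U,H)$ satisfy $\|G(\mu+i\xi)v\|\le\|Jv\|$ for all $\xi\in\R$ and $v\in U$. Then, for every compactly supported $u\in L^\infty(\Rp;U)$,
\[
\|e^{-\mu\cdot}\phi(\cdot,0,u)\|_{L^2(\Rp;X)}\le\|e^{-\mu\cdot}Ju\|_{L^2(\Rp;H)} .
\]
\end{lemma}

\begin{proof}
The function $e^{-\mu\cdot}\phi(\cdot,0,u)$ is integrable in $X_{-1}$. Its Fourier transform is $G(\mu+i\xi)\hat u(\mu+i\xi)$, where $\hat u$ is the Laplace transform of $u$. The norm of this vector in $X$ is at most $\|J\hat u(\mu+i\xi)\|$. The claim follows from Plancherel's theorem in $X$ and in $H$ and from uniqueness of the Fourier transform.
\end{proof}

\section{Reducing Banach input spaces to Hilbert input spaces}\label{sec:reduction}

We show that a quadratic Lyapunov function always measures the input by a Hilbertian seminorm, whatever the norm of $U$ is. The reason is the following form of the Schur complement.

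\begin{lemma}\label{lem:schur}
Let $F$ be the quadratic form of a Hermitian form on a vector space $Z$, and let $\Pi$ be a linear map from $Z$ onto a Banach space $E$. Suppose that $q(e)=\sup\{F(z):\Pi z=e\}$ satisfies $0\le q(e)\lesssim\|e\|^2$. Then $q(e)=\|Je\|^2$ for some $J\in L(E,H)$ with dense range.
\end{lemma}

\begin{proof}
Clearly $q(ce)=|c|^2q(e)$ for $c\in\C$. The map $(z_1,z_2)\mapsto(z_1+z_2,z_1-z_2)$ is a bijection from the pairs lying over $(e_1,e_2)$ to those lying over $(e_1+e_2,e_1-e_2)$. So $q$ inherits the parallelogram law from $F$. As in the Jordan--von Neumann theorem, polarization gives a bi-additive form, which is locally bounded and hence sesquilinear. Let $H$ be the completion of $E/\{q=0\}$ in the norm $\sqrt q$, and let $J$ be the canonical map.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $B$ be $\infty$-admissible.
\begin{enumerate}
\item[(i)] $\Sigma(A,B)$ has a quadratic $L^2$-ISS Lyapunov function if and only if there are a Hilbert space $H$ and $J\in L(U,H)$ such that
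\begin{equation}\label{eq:axis}
\|G(i\xi)v\|\le\|Jv\|,\qquad \xi\in\R,\ v\in U .
\end{equation}
If $T$ is left-invertible, the function can then be chosen coercive.
\item[(ii)] $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function if and only if $T$ is similar to a contraction semigroup and $B=\tilde BJ$, where $H$ is a Hilbert space, $J\in L(U,H)$, and $\tilde B\in L(H,X_{-1})$ is $2$-admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity in (i).} Let $V(x)=\langle Px,x\rangle$ satisfy \eqref{eq:LF}, and put
\[
Z=\{(x,v)\in X\times U:Ax+Bv\in X\}.
\]
For $(x,v)\in Z$, the solution with constant input $v$ is $x+\int_0^tT(s)(Ax+Bv)\,ds$. Therefore
\begin{equation}\label{eq:algebraic}
F(x,v):=2\re\langle Ax+Bv,Px\rangle+a\|x\|^2\le b\|v\|^2,\qquad (x,v)\in Z .
\end{equation}
For $x=G(i\xi)v$ we have $Ax+Bv=i\xi x$, so $(x,v)\in Z$ and $F(x,v)=a\|G(i\xi)v\|^2$. Thus Lemma~\ref{lem:schur} applies with $\Pi(x,v)=v$. It gives $J\in L(U,H)$ with dense range such that
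\begin{equation}\label{eq:hilbertian}
F(x,v)\le\|Jv\|^2,\qquad (x,v)\in Z .
\end{equation}
In particular, \eqref{eq:axis} holds for $a^{-1/2}J$.

\emph{Necessity in (ii).} Assume also that $V$ is coercive. By \eqref{eq:algebraic} with $v=0$, the semigroup is contractive for the equivalent Hilbert norm $\sqrt V$. Since $\|Bv\|_{X_{-1}}=\|G(0)v\|\le a^{-1/2}\|Jv\|$, we have $B=\tilde BJ$ with $\tilde B\in L(H,X_{-1})$. For $u\in C_c^\infty((0,1);U)$, integration by parts gives
\[
x(t):=\phi(t,0,u)=G(0)u(t)-\int_0^tT(s)G(0)\dot u(t-s)\,ds .
\]
Hence $x\in C^1([0,1];X)$ and $(x(t),u(t))\in Z$. Integrating \eqref{eq:hilbertian} yields
\[
\|x(1)\|^2\lesssim V(x(1))\le\int_0^1\|Ju(t)\|^2dt .
\]
The functions $Ju$ are dense in $L^2(0,1;H)$, so $\tilde B$ is $2$-admissible.

\emph{Sufficiency in (i).} Define
\begin{equation}\label{eq:V0}
V_0(x)=\sup_u\int_0^\infty\big(\|\phi(t,x,u)\|^2-2\|Ju(t)\|^2\big)\,dt ,
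\end{equation}
where $u$ ranges over the compactly supported elements of $L^\infty(\Rp;U)$. The choice $u=0$ and Lemma~\ref{lem:plancherel} give
\begin{equation}\label{eq:sandwich}
\int_0^\infty\|T(t)x\|^2dt\le V_0(x)\le2\int_0^\infty\|T(t)x\|^2dt .
\end{equation}
By Lemma~\ref{lem:schur}, applied with $\Pi(x,u)=x$, the function $V_0$ is a bounded quadratic form. It is positive for $x\ne0$. Concatenation of inputs shows that
\[
V_0(\phi(t,x,u))-V_0(x)\le\int_0^t\big(-\|\phi(s,x,u)\|^2+2\|Ju(s)\|^2\big)\,ds
\]
for every locally bounded input $u$. The trajectory is locally bounded in $X$ and continuous in $X_{-1}$, hence weakly continuous in $X$. Thus $\liminf_{s\to0}\|\phi(s,x,u)\|\ge\|x\|$, and \eqref{eq:LF} follows. If $T$ is left-invertible, then $V_0$ is coercive by \eqref{eq:sandwich}.

\emph{Sufficiency in (ii).} Let $\|\cdot\|_c$ be an equivalent Hilbert norm for which $T$ is contractive, and let $\tilde\Phi$ be the input map of $\tilde B$. The function
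\begin{equation}\label{eq:V1}
V_1(x)=\inf\big\{\|y\|_c^2+\|w\|_{L^2(\Rp;H)}^2:\ x=y+\tilde\Phi w\big\}
\end{equation}
is the squared quotient norm induced by a bounded surjection from a Hilbert space onto $X$. So it is quadratic and coercive. If $x=y+\tilde\Phi w$, then $\phi(t,x,u)=T(t)y+\tilde\Phi w_t$, where $w_t(s)=Ju(t-s)$ for $s<t$ and $w_t(s)=w(s-t)$ for $s\ge t$. Consequently,
\[
V_1(\phi(t,x,u))\le V_1(x)+\int_0^t\|Ju(s)\|^2ds .
\]
Since $\tilde B$ is also $\infty$-admissible and $G(i\xi)v=\tilde\Phi(e^{-i\xi\cdot}Jv)$, a multiple of $J$ satisfies \eqref{eq:axis}. With the corresponding $V_0$, the sum $V_0+V_1$ has the required properties.
\end{proof}

\begin{remark}\label{rem:general}
The necessity proofs use only \eqref{eq:algebraic}. This inequality also holds if the right-hand side of \eqref{eq:LF} is replaced by $-\alpha(\|x\|)+\sigma(\|u(0)\|)$, with comparison functions $\alpha,\sigma$ of class $\mathcal K_\infty$. Indeed, put $a=\alpha(1)/2$ and choose $\varepsilon>0$ with $\sigma(\varepsilon)\le a$. If $\|v\|\le\varepsilon\|x\|$, scaling to $\|x\|=1$ gives $F(x,v)\le0$. Otherwise, scaling to $\|v\|=1$ gives $F(x,v)\le(\sigma(1)+a\varepsilon^{-2})\|v\|^2$. Our non-existence results therefore apply to all quadratic ISS Lyapunov functions in the sense of \cite{MiS23}.
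\end{remark}

\section{Quadratic ISS Lyapunov functions for systems without analyticity}\label{sec:positive}

To apply Theorem~\ref{thm:criterion}, we have to bound a whole family of operators on $U$ by one Hilbertian seminorm. The geometry of $U$ enters at this point.

\begin{definition}[Cotype 2]
A Banach space $Y$ has \emph{cotype~2} if there is $C_Y>0$ such that, for all finite families $(y_k)$ in $Y$,
\[
\Big(\sum_k\|y_k\|^2\Big)^{1/2}\le C_Y\,\E\Big\|\sum_k\gamma_ky_k\Big\| .
\]
\end{definition}

This is equivalent to the usual definition with random signs. The dual $U^*$ has cotype~2 if $U$ has type~2, for instance if $U$ is a closed subspace or a quotient of $L^s$ with $2\le s<\infty$. The same holds for $U=L^\infty$ and $U=C(K)$. It fails for infinite-dimensional $L^s$ with $1\le s<2$. See \cite{DJT95} for these facts.

\begin{definition}[Sets of type 2 and dominated sets]
A set $\cS\subset Y$ is \emph{of type~2 with constant $K$} if
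\[
\E\Big\|\sum_{k=1}^n\gamma_kc_ks_k\Big\|\le K|c|
\]
for all $n$, all $s_1,\dots,s_n\in\cS$ and all $c\in\C^n$. A set $\cS\subset U^*$ is \emph{dominated by} $J\in L(U,H)$ if $|s(v)|\le\|Jv\|$ for all $s\in\cS$ and $v\in U$.
\end{definition}

The next lemma is a version of Kwapie\'n's theorem \cite{Kwa72}, with the usual proof; compare \cite[Chapter~3]{Pis86}.

\begin{lemma}\label{lem:kwapien}
Let $U^*$ have cotype~2. Every set $\cS\subset U^*$ of type~2 with constant $K$ is dominated by some $J\in L(U,H)$ with $\|J\|\le C_{U^*}K$.
\end{lemma}

\begin{proof}
We use the criterion of Lindenstrauss and Pe{\l}czy\'nski \cite{LiP68}, see also \cite[Chapter~2]{Pis86}. An operator $W$ from $U$ to a Banach space factors as $W=W_1J$ through a Hilbert space, with $\|W_1\|\le1$ and $\|J\|\le C$, provided that
\[
\sum_i\Big\|\sum_ja_{ij}Wv_j\Big\|^2\le C^2\sum_j\|v_j\|^2
\]
for all $n$, all $v_1,\dots,v_n\in U$ and all contractions $(a_{ij})$ on $\C^n$.

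Take $W:U\to\ell^\infty(\cS)$, $Wv=(s(v))_{s\in\cS}$. Given $s_1,\dots,s_n\in\cS$ and a unit vector $c\in\C^n$, put $y_j=\sum_ia_{ij}c_is_i$. A contraction is a convex combination of unitary matrices, and these preserve the Gaussian law. Hence $\E\|\sum_j\gamma_jy_j\|\le K$, and
\[
\Big|\sum_ic_is_i\Big(\sum_ja_{ij}v_j\Big)\Big|=\Big|\sum_jy_j(v_j)\Big|\le C_{U^*}K\Big(\sum_j\|v_j\|^2\Big)^{1/2}.
\]
Taking the supremum over $c$ and the $s_i$ verifies the criterion.
\end{proof}

Admissibility provides a set of type~2 on every vertical line. The averaging argument below is familiar from the theory of $R$-bounded families, whose relation to admissibility is studied in \cite{HaK06}.

\begin{lemma}\label{lem:line}
Let $U^*$ have cotype~2, let $B$ be $\infty$-admissible, and let $\mu\ge0$. Put
\[
K_\mu=\sup\big\{\|\Phi(e^{-\mu\cdot}u)\|:\|u\|_{L^\infty(\Rp;U)}\le1\big\}.
\]
Then there is $J\in L(U,H)$ with $\|J\|\le C_{U^*}K_\mu$ and $\|G(\mu+i\xi)v\|\le\|Jv\|$ for all $\xi\in\R$ and $v\in U$.
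\end{lemma}

\begin{proof}
By \eqref{eq:duality} we have $\int_0^\infty e^{-\mu t}\|\psi_z(t)\|\,dt\le K_\mu\|z\|$ for $z\in D(A^*)$. Let $\cS$ consist of the functionals
\[
s_{\xi,z}=\langle G(\mu+i\xi)\,\cdot\,,z\rangle=\int_0^\infty e^{-(\mu+i\xi)t}\psi_z(t)\,dt ,
\]
where $\xi\in\R$, $z\in D(A^*)$ and $\|z\|\le1$. Given finitely many $\xi_k,z_k,c_k$, put $Z=\sum_k\overline{\gamma_kc_k}\,z_k$. As $X$ is a Hilbert space, $\E\|Z\|\le|c|$. For fixed $t$, the families $(e^{-i\xi_kt}\gamma_k)$ and $(\gamma_k)$ have the same law. Therefore
\[
\E\Big\|\sum_k\gamma_kc_ks_{\xi_k,z_k}\Big\|\le\int_0^\infty e^{-\mu t}\,\E\|\psi_Z(t)\|\,dt\le K_\mu|c| .
\]
Now apply Lemma~\ref{lem:kwapien} and use the density of $D(A^*)$.
\end{proof}

For $2$-admissible $B$, let $\kappa(\tau)$ be the norm of $\Phi:L^2(0,\tau;U)\to X$.

\begin{theorem}\label{thm:positive}
Let $A$ generate an exponentially stable semigroup $T$ on a Hilbert space, and let $U^*$ have cotype~2.
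\begin{enumerate}
\item[(i)] If $B$ is $\infty$-admissible, then $\Sigma(A,B)$ has a quadratic $L^2$-ISS Lyapunov function. It can be chosen coercive if $T$ is left-invertible.
\item[(ii)] Let $T$ be similar to a contraction semigroup, and let $B$ be $2$-admissible with
\begin{equation}\label{eq:dini}
\sum_{k=0}^\infty\kappa(2^{-k})<\infty .
\end{equation}
Then $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function. The assumptions on $B$ hold whenever $B$ is $p$-admissible for some $p<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Combine Lemma~\ref{lem:line} for $\mu=0$ with Theorem~\ref{thm:criterion}(i).

(ii) If $B$ is $p$-admissible with $p<2$, then $\kappa(\tau)\lesssim\tau^{1/p-1/2}$ by H\"older's inequality. This proves the last assertion.

Now assume \eqref{eq:dini}, and write $\tau_k=2^{-k}$ and $\kappa_k=\kappa(\tau_k)$. We may assume $B\ne0$, so that $\kappa_k>0$. Splitting $\Rp$ into intervals of length $\tau_k$ gives
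\[
K_{1/\tau_k}\le\sum_{n\ge0}Me^{-n}\tau_k^{1/2}\kappa_k\le2M\tau_k^{1/2}\kappa_k .
\]
Lemma~\ref{lem:line} provides $J_k\in L(U,H_k)$ with
\[
\|J_k\|\lesssim\tau_k^{1/2}\kappa_k,\qquad \|G(\tau_k^{-1}+i\xi)v\|\le\|J_kv\| .
\]
By \eqref{eq:dini}, the formula $Jv=\big((\tau_k\kappa_k)^{-1/2}J_kv\big)_{k\ge0}$ defines a bounded operator into the Hilbert sum of the $H_k$. Let $H$ be the closure of its range. Since $\|G(1)v\|\le\kappa_0^{1/2}\|Jv\|$, we have $B=\tilde BJ$ with $\tilde B\in L(H,X_{-1})$.

We show that $\tilde B$ is $2$-admissible by a dyadic splitting of time, in the spirit of \cite{Zwa05}. Let $w\in L^\infty(\Rp;U)$ be supported in $[\tau_k,2\tau_k]$. Put $u(s)=w(2\tau_k-s)$ for $s\le\tau_k$ and $u(s)=0$ afterwards, and let $x=\phi(\cdot,0,u)$. Then $\Phi w=x(2\tau_k)=T(2\tau_k-t)x(t)$ for $t\in[\tau_k,2\tau_k]$. By Lemma~\ref{lem:plancherel} with $\mu=1/\tau_k$,
\[
\|\Phi w\|^2\le\frac{M^2}{\tau_k}\int_{\tau_k}^{2\tau_k}\|x(t)\|^2dt
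\le\frac{M^2e^4}{\tau_k}\|J_kw\|_{L^2}^2\le M^2e^4\kappa_k\|Jw\|_{L^2}^2 .
\]
For bounded $w$ with compact support in $(0,2]$, we split $w$ along these intervals and use the Cauchy--Schwarz inequality to get
\[
\|\Phi w\|\le Me^2\Big(\sum_k\kappa_k\Big)^{1/2}\|Jw\|_{L^2}.
\]
The functions $Jw$ are dense in $L^2(0,2;H)$. Hence $\tilde B$ is $2$-admissible, and Theorem~\ref{thm:criterion}(ii) applies.
\end{proof}

\section{Necessity of the cotype condition}\label{sec:negative}

Our next aim is the converse of Lemma~\ref{lem:kwapien}. Given a Gaussian vector in a Banach space, we look for a finite set with comparable covariance and a small type~2 constant. Independent samples do not suffice: a large sample contains points far out in any fixed direction, and the coefficients $c_k$ may concentrate on those points. We therefore sample along a tree, so that the most important coordinates take only a few values.

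For a linear map $\Gamma:\C^n\to Y$, put $\ell(\Gamma)=\E\|\Gamma g\|$, where $g=(\gamma_1,\dots,\gamma_n)$.

\begin{lemma}\label{lem:sampling}
Let $Y$ be a Banach space and let $\Gamma:\C^n\to Y$ be linear. Let $\C^n=E_1\oplus\dots\oplus E_d$ be an orthogonal decomposition with $\dim E_j\le2^{j-1}$, and put $\delta_j=\|\Gamma|_{E_j}\|$. Then there are $h_1,\dots,h_N\in\C^n$ such that
\begin{enumerate}
\item[(a)] $\frac1N\sum_k|\langle x,h_k\rangle|^2\ge\frac12|x|^2$ for all $x\in\C^n$;
\item[(b)] $\{\Gamma h_1,\dots,\Gamma h_N\}$ is of type~2 with constant $C\big(\ell(\Gamma)+\sum_jj^{7/2}\delta_j\big)$, where $C$ is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: The random vectors.}
A \emph{node} is a word $\nu$ in the alphabet $\{1,\dots,100\}$ of length $|\nu|\in\{1,\dots,d\}$, called its level. The $N=100^d$ nodes of level $d$ are the \emph{leaves}. We write $\nu\preceq k$ if $\nu$ is an initial segment of $k$. Choose independent standard Gaussian vectors $g_\nu$ in $E_{|\nu|}$, and for each leaf $k$ put
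\[
h_k=\sum_{\nu\preceq k}g_\nu .
\]
Let $S=\frac1N\sum_kh_kh_k^*$. For $j\le l$, the $(j,l)$ block of $S$ is the mean of $g_{\nu|j}g_\nu^*$ over the nodes $\nu$ of level $l$, where $\nu|j$ is the initial segment of length $j$. After centering, these terms are uncorrelated, and each has expected squared Hilbert--Schmidt norm $\dim E_j\dim E_l$. Since $\E S=I$, it follows that
\[
\E\|S-I\|_{HS}^2=\sum_{j,l}\frac{\dim E_j\dim E_l}{100^{\max(j,l)}}\le\sum_{l\ge1}\frac{4^l}{100^l}=\frac1{24}.
\]
Thus (a) holds with probability at least $5/6$.

For (b), repeated elements in a Gaussian sum can be merged and phases can be absorbed. So it suffices to bound $\E_\gamma\|\sum_k\sqrt{w_k}\,\gamma_k\Gamma h_k\|$ uniformly over all probability vectors $w$ on the leaves. Here the $\gamma_k$ are independent of the $g_\nu$. Put
\[
w_\nu=\sum_{k\succeq\nu}w_k,\qquad \zeta_\nu=\sum_{k\succeq\nu}\sqrt{w_k}\,\gamma_k,
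\qquad\text{so that}\qquad
\sum_k\sqrt{w_k}\,\gamma_kh_k=\sum_\nu\zeta_\nu g_\nu .
\]

\emph{Step 2: Rounding and counting the weights.}
Let $m_j=100\cdot2^j$. Let $\nu^-$ denote the parent of $\nu$, and give the empty word the weight~$1$. Call $w$ \emph{rounded} if $w_\nu/w_{\nu^-}$ is a positive integer multiple of $1/m_{|\nu|}$ for every node $\nu$.

If $(t_1,\dots,t_{100})$ is a probability vector, the positive integers $\lfloor(m_j-100)t_i\rfloor+1$ have sum at most $m_j$. After increasing one of them, we obtain positive integers $n_i$ with sum $m_j$ and $n_i/m_j\ge(1-2^{-j})t_i$. Apply this to the conditional distribution of $w$ at each branching, chosen arbitrarily where the weight vanishes. This gives a rounded $w'$ with
\[
w_k'\ge w_k\prod_{j\ge1}(1-2^{-j})\ge w_k/4 .
\]
By the contraction principle we may assume, at the cost of a factor~$2$, that $w$ is rounded. Then $w_\nu\ge\prod_{l\le j}m_l^{-1}\ge2^{-8j^2}$ on level $j$.

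For integers $r\ge-1$ let
\[
\cT_r=\{\nu:w_\nu\ge2^{-r}|\nu|^3\}.
\]
These sets increase with $r$, and $\cT_{-1}=\emptyset$. Each contains the nonempty initial segments of its elements. Moreover, $\cT_r$ has at most $2^rj^{-3}$ nodes on level $j$, and it contains all of level $j$ once $r\ge11j^2$.

Call the set $\cT_r$, together with the numbers $(w_\nu)_{\nu\in\cT_r}$, the \emph{$r$-profile} of $w$. It determines the $(r-1)$-profile. It is itself determined by the nodes $\nu\in\cT_r$ and their ratios $w_\nu/w_{\nu^-}$. Hence the number of $r$-profiles of rounded weights is at most
\begin{equation}\label{eq:count}
\prod_{j\ge1}(1+100^jm_j)^{2^rj^{-3}}\le\exp(C_02^r),
\end{equation}
where $C_0$ is absolute.

\emph{Step 3: Inserting the vectors $g_\nu$ in stages.}
Put
\[
\sigma_{j,r}=\Big(\sum_{\nu\in\cT_r,\,|\nu|=j}|\zeta_\nu|^2\Big)^{1/2},\qquad\rho_r=\max_j\sigma_{j,r}.
\]
With further independent standard Gaussian vectors $g_j'$ in $E_j$, define
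\[
\Psi_r=\E_{\gamma,g'}\Big\|\Gamma\Big(\sum_{\nu\in\cT_r}\zeta_\nu g_\nu+\sum_{j=1}^d(2\rho_r^2-\sigma_{j,r}^2)^{1/2}g_j'\Big)\Big\| .
\]
Then $\Psi_{-1}=0$. The covariance of $\zeta_\nu$ and $\zeta_{\nu'}$ is $w_{\nu'}$ if $\nu\preceq\nu'$, and it is zero for incomparable nodes. Thus $\Psi_r$ is a function of the vectors $g_\nu$ which depends on $w$ only through its $r$-profile.

For $r\ge0$, let $\Delta_r=\cT_r\setminus\cT_{r-1}$, and let $\overline\Psi_r$ be the expectation of $\Psi_r$ with respect to $(g_\nu)_{\nu\in\Delta_r}$. For fixed $\gamma$ we can add the independent Gaussian vectors on each level, and obtain
\[
\overline\Psi_r=\E_{\gamma,g'}\Big\|\Gamma\Big(\sum_{\nu\in\cT_{r-1}}\zeta_\nu g_\nu+\sum_{j=1}^d(2\rho_r^2-\sigma_{j,r-1}^2)^{1/2}g_j'\Big)\Big\| .
\]
The function $\rho\mapsto(2\rho^2-\sigma^2)^{1/2}$ is $2$-Lipschitz on $[\sigma,\infty)$, and $\sigma_{j,r-1}\le\rho_{r-1}\le\rho_r$. The triangle inequality and the contraction principle therefore give
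\begin{equation}\label{eq:mean}
\overline\Psi_r\le\Psi_{r-1}+2\ell(\Gamma)\,\E_\gamma(\rho_r-\rho_{r-1}).
\end{equation}

\emph{Step 4: Concentration.}
Suppose that each $g_\nu$ with $\nu\in\Delta_r$ is changed by a vector $e_\nu\in E_{|\nu|}$. The variables $\zeta_\nu$ on one level are independent, so $\Psi_r$ changes by at most
\[
\sum_j\delta_j\Big(\sum_{\nu\in\Delta_r,\,|\nu|=j}w_\nu|e_\nu|^2\Big)^{1/2}.
\]
A node of level $j$ in $\Delta_r$ satisfies $w_\nu<2^{1-r}j^3$, and it can exist only if $r\le11j^2$. Hence $\Psi_r$ is Lipschitz in $(g_\nu)_{\nu\in\Delta_r}$ with constant
\[
\Lambda_r=2^{(1-r)/2}\sum_{j:\,11j^2\ge r}j^{3/2}\delta_j .
\]
For each $r$-profile, apply Gaussian concentration conditionally on the other $g_\nu$, with $t^2=(C_0+2)2^r$. By \eqref{eq:count}, outside an event of probability at most $\sum_{r\ge0}\exp(-2^{r+1})<1/6$, we have
\begin{equation}\label{eq:deviation}
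\Psi_r\le\overline\Psi_r+\sqrt{2C_0+4}\sum_{j:\,11j^2\ge r}j^{3/2}\delta_j
\end{equation}
for all $r\ge0$ and all rounded $w$. Fix vectors $g_\nu$ for which both (a) and \eqref{eq:deviation} hold.

\emph{Step 5: Summation.}
For $R=11d^2$ the set $\cT_R$ contains every node. We sum \eqref{eq:mean} and \eqref{eq:deviation} over $0\le r\le R$ and remove the $g_j'$ by Jensen's inequality. This gives
\[
\E_\gamma\Big\|\sum_k\sqrt{w_k}\,\gamma_k\Gamma h_k\Big\|\le\Psi_R\le2\ell(\Gamma)\,\E\rho_R+12\sqrt{2C_0+4}\sum_jj^{7/2}\delta_j .
\]
It remains to bound $\E\rho_R$. Consider the sign changes of $(\gamma_k)$ that are constant on the leaves above each node of level $j$. These form a group which increases with $j$, so the $\sigma$-algebras $\mathcal G_j$ of invariant events decrease. The variable $\sigma_{j,R}^2=\sum_{|\nu|=j}|\zeta_\nu|^2$ is $\mathcal G_j$-measurable. Averaging over the signs of level $j+1$ shows that
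\[
\E(\sigma_{j,R}^2\mid\mathcal G_{j+1})=\sigma_{j+1,R}^2 .
\]
So these variables form a nonnegative reverse martingale with mean~$1$. Doob's inequality gives $\mathbb P(\rho_R>t)\le t^{-2}$, whence $\E\rho_R\le2$.
\end{proof}

\begin{proposition}\label{prop:converse}
If $U^*$ does not have cotype~2, then $U^*$ contains a countable set of type~2 which is not dominated by any bounded operator from $U$ to a Hilbert space.
\end{proposition}

\begin{proof}
For a nonzero linear map $\Gamma:\C^n\to U^*$, write $\ell=\ell(\Gamma)$. Let $\eta$ be the supremum of $(\sum_i\|\Gamma f_i\|^2)^{1/2}$ over all orthonormal bases $(f_i)$ of $\C^n$. By assumption, $\eta/\ell$ can be made arbitrarily large.

Choose an orthonormal basis successively, so that $f_i$ maximizes $\|\Gamma f\|$ among the unit vectors orthogonal to $f_1,\dots,f_{i-1}$. The numbers $\|\Gamma f_i\|$ are nonincreasing, so $\|\Gamma f_i\|\le\eta/\sqrt i$. For $E_j=\operatorname{span}\{f_i:2^{j-1}\le i<2^j\}$ we obtain $\delta_j\le2^{-(j-1)/2}\eta$. Also $\delta_j\le\|\Gamma\|\le\ell/\E|\gamma_1|\le2\ell$. Together these give
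\[
\delta_j\le2^{1-j/4}\sqrt{\ell\eta}.
\]
Lemma~\ref{lem:sampling} now provides a finite set $\{\Gamma h_k\}$ of type~2 with constant $C_1(\ell+\sqrt{\ell\eta})$, where $C_1$ is absolute.

Suppose that $J\in L(U,H)$ dominates this set. Then $\Gamma h_k=\varphi_k\circ J$ with $\varphi_k\in H^*$ and $\|\varphi_k\|\le1$. With $S=\frac1N\sum_kh_kh_k^*$, define
\[
W:\C^n\to H^*,\qquad Wx=\frac1N\sum_k\langle S^{-1}x,h_k\rangle\varphi_k .
\]
Then $\Gamma x=(Wx)\circ J$. The operator $W$ is the composition of two maps. The first, $x\mapsto(N^{-1/2}\langle S^{-1}x,h_k\rangle)_k$, has norm $\|S^{-1}\|^{1/2}\le\sqrt2$. The second, $c\mapsto N^{-1/2}\sum_kc_k\varphi_k$, has Hilbert--Schmidt norm at most~$1$. Hence
\[
\eta\le\|J\|\,\|W\|_{HS}\le\sqrt2\,\|J\| .
\]

The ratio $\eta/(\ell+\sqrt{\ell\eta})$ is unbounded. After scaling, we thus find for every $m\ge1$ a finite set $\cS_m\subset U^*$ of type~2 with constant $2^{-m}$, all of whose dominating operators have norm at least $m$. By the triangle inequality, $\bigcup_m\cS_m$ is of type~2 with constant~$1$. No bounded operator dominates it.
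\end{proof}

We turn this set into a control system by assigning lacunary frequencies to its elements.

\begin{theorem}\label{thm:negative}
Let $X=\ell^2$ and $A=\operatorname{diag}(-1+i3^k)_{k\ge1}$. If $U^*$ does not have cotype~2, then there is $B\in L(U,X_{-1})$ which is $p$-admissible for every $p>1$ and for which $\Sigma(A,B)$ has no quadratic $L^2$-ISS Lyapunov function, coercive or not.
\end{theorem}

\begin{proof}
Let $\{s_k:k\ge1\}$ be the set from Proposition~\ref{prop:converse}. It is bounded, so $Bv=(s_k(v))_k$ defines an element of $L(U,X_{-1})$. For finitely supported $z$,
\[
\psi_z(t)=e^{-t}\sum_ke^{i3^kt}y_k,\qquad y_k=\bar z_ks_k .
\]
We estimate this sum by the classical Riesz product argument, compare \cite{Pis78}. For real $\theta_k$, the finite product $\prod_k(1+\cos(3^kt-\theta_k))$ is nonnegative, has mean~$1$, and has Fourier coefficient $\frac12e^{-i\theta_k}$ at $3^k$. Convolution with it maps $\sum_ke^{i\theta_k}e^{i3^kt}y_k$ to $\frac12\sum_ke^{i3^kt}y_k$. Averaging over independent uniform $\theta_k$ gives, for $p'<\infty$,
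\[
\frac1{2\pi}\int_0^{2\pi}\Big\|\sum_ke^{i3^kt}y_k\Big\|^{p'}dt
\le2^{p'}\E\Big\|\sum_ke^{i\theta_k}y_k\Big\|^{p'}
\lesssim\E\Big\|\sum_k\gamma_ky_k\Big\|^{p'}\lesssim\|z\|^{p'} .
\]
The second inequality is Jensen's inequality for $\gamma_k=|\gamma_k|e^{i\theta_k}$. The third follows from Kahane's inequality and the type~2 property. By periodicity, $\|\psi_z\|_{L^{p'}(\Rp;U^*)}\lesssim\|z\|$. So $B$ is $p$-admissible for every $p>1$.

The $k$-th coordinate of $G(i3^k)v$ is $s_k(v)$. Hence an operator $J$ satisfying \eqref{eq:axis} would dominate $\{s_k\}$, which is impossible. The claim follows from Theorem~\ref{thm:criterion}(i).
\end{proof}

The semigroup in Theorem~\ref{thm:negative} is contractive and extends to a group. Together with Theorem~\ref{thm:positive}, this proves our main characterization.

\begin{corollary}\label{cor:main}
Let $U$ be a Banach space and fix $p\in(1,2)$. The following statements, in which $T$ ranges over the exponentially stable semigroups on Hilbert spaces, are equivalent:
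\begin{enumerate}
\item[(i)] $U^*$ has cotype~2.
\item[(ii)] Whenever $T$ is similar to a contraction semigroup and $B\in L(U,X_{-1})$ is $p$-admissible, $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function.
\item[(iii)] Whenever $T$ is left-invertible and $B\in L(U,X_{-1})$ is $\infty$-admissible, $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function.
\item[(iv)] Whenever $B\in L(U,X_{-1})$ is $\infty$-admissible, $\Sigma(A,B)$ has a quadratic $L^2$-ISS Lyapunov function.
\end{enumerate}
\end{corollary}

The value $p=1$ has to be excluded. A $1$-admissible operator for a Hilbert state space is bounded \cite{Wei89}, and for bounded $B$ statement (ii) holds for every $U$ by \cite[Section~4]{MiS23}.

\begin{example}[Damped Schr\"odinger equation]
On the circle $\mathbb T$ consider
\[
\dot x=i\partial^2x-x+u,\qquad X=L^2(\mathbb T),\quad U=L^{4/3}(\mathbb T),
\]
so that $B$ is the inclusion of $U$ in $X_{-1}=H^{-2}(\mathbb T)$. The pair $(n+m,n^2+m^2)$ determines $\{n,m\}$. This gives, by Zygmund's argument \cite{Zyg74}, the well-known estimate $\|e^{\pm it\partial^2}z\|_{L^4(\mathbb T\times\mathbb T)}\lesssim\|z\|_{L^2}$. By \eqref{eq:duality}, $B$ is $\frac43$-admissible.

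Nevertheless, the system has no quadratic $L^2$-ISS Lyapunov function. Suppose that $J$ satisfies \eqref{eq:axis}. The normalized characters $e_n$ satisfy $G(-in^2)e_n=e_n$, so $\|Je_n\|\ge1$. The translated Dirichlet kernels $v_y=\sum_{n=1}^Ne^{iny}e_n$ have $\|v_y\|_{L^{4/3}}\lesssim N^{1/4}$. Thus
\[
N\le\sum_{n=1}^N\|Je_n\|^2=\frac1{2\pi}\int_0^{2\pi}\|Jv_y\|^2dy\lesssim N^{1/2},
\]
which fails for large $N$. In contrast, for a fixed profile $\beta\in L^{4/3}(\mathbb T)$, the equation $\dot x=i\partial^2x-x+\beta u$ with $U=L^\infty(\mathbb T)$ has a coercive quadratic $L^2$-ISS Lyapunov function by Theorem~\ref{thm:positive}.
\end{example}

\section{Coercive quadratic ISS Lyapunov functions for analytic systems with 2-admissible input operators}\label{sec:analytic}

In this section $T$ is analytic, exponentially stable and similar to a contraction semigroup. We use the following theorem of Le~Merdy \cite{LeM03}. Let $A_0$ generate a bounded analytic semigroup on a Hilbert space which is contractive on $\Rp$, and let $C$ be a bounded operator from $D(A_0)$ to a Banach space. If $\sqrt{\re\lambda}\,\|C(\lambda-A_0)^{-1}\|$ is bounded for $\re\lambda>0$, then $\int_0^\infty\|Ce^{tA_0}z\|^2dt\lesssim\|z\|^2$ for $z\in D(A_0)$.

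We apply it to $A^*$, in an equivalent Hilbert norm, and use \eqref{eq:duality}. The resolvent identity and analyticity give $\|G(\lambda)\|\lesssim\|G(|\lambda|)\|$ for $\re\lambda>0$. We conclude that, for every Banach input space,
\begin{equation}\label{eq:weiss}
B\text{ is $2$-admissible}\quad\Longleftrightarrow\quad\sup_{\lambda>0}\sqrt\lambda\,\|G(\lambda)\|<\infty .
\end{equation}
Here the implication from left to right follows by testing $\Phi$ on $e^{-\lambda\cdot}v$.

As usual, $X_{-1/2}$ is the completion of $X$ in the norm $\|(-A)^{-1/2}x\|$.

\begin{theorem}\label{thm:analytic}
Let $T$ be an exponentially stable analytic semigroup on a Hilbert space which is similar to a contraction semigroup, and let $U$ be any Banach space. For $B\in L(U,X_{-1})$ the following are equivalent:
\begin{enumerate}
\item[(i)] $B$ is $\infty$-admissible and $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function.
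\item[(ii)] There are a Hilbert space $H$ and $J\in L(U,H)$ with $\sqrt\lambda\,\|G(\lambda)v\|\le\|Jv\|$ for all $\lambda>0$ and $v\in U$.
\end{enumerate}
These conditions hold for every $B\in L(U,X_{-1/2})$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Factor $B=\tilde BJ$ by Theorem~\ref{thm:criterion}(ii), apply \eqref{eq:weiss} to $\tilde B$, and rescale $J$.

(ii) $\Rightarrow$ (i). We may assume that $J$ has dense range. The bound for $\lambda=1$ gives $B=\tilde BJ$ with $\tilde B\in L(H,X_{-1})$, and then $\sqrt\lambda\,\|(\lambda-A)^{-1}\tilde B\|\le1$ for all $\lambda>0$. By \eqref{eq:weiss}, $\tilde B$ is $2$-admissible, and so is $B$. Now use Theorem~\ref{thm:criterion}(ii).

Finally, $\sqrt\lambda\,\|(-A)^{1/2}(\lambda-A)^{-1}\|$ is bounded for $\lambda>0$, by the moment inequality for fractional powers. So if $B\in L(U,X_{-1/2})$, then (ii) holds for a multiple of $(-A)^{-1/2}B\in L(U,X)$.
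\end{proof}

The next result shows that the gap between condition (ii) and \eqref{eq:weiss} is present for every unbounded generator in this class and every non-Hilbertian input space.

\begin{theorem}\label{thm:endpoint}
Let $A$ be an unbounded generator of an exponentially stable analytic semigroup on a Hilbert space which is similar to a contraction semigroup. For a Banach space $U$ the following are equivalent:
\begin{enumerate}
\item[(i)] $U$ is isomorphic to a Hilbert space.
\item[(ii)] For every $2$-admissible $B\in L(U,X_{-1})$, the system $\Sigma(A,B)$ has a coercive quadratic $L^2$-ISS Lyapunov function.
\end{enumerate}
The implication (i) $\Rightarrow$ (ii) also holds without analyticity.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Apply Theorem~\ref{thm:criterion}(ii) with an isomorphism $J$.

(ii) $\Rightarrow$ (i). By the criterion quoted in the proof of Lemma~\ref{lem:kwapien}, applied to the identity, it suffices to show that every separable closed subspace $U_0$ of $U$ is isomorphic to a Hilbert space. Choose $s_k$ in the unit ball of $U^*$ with $\limsup_k|s_k(v)|=\|v\|$ for all $v\in U_0$.

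Since $A$ is unbounded, Hille's theorem \cite[Theorem~2.5.3]{Paz83} gives $\limsup_{t\to0}t\|AT(t)\|\ge1/e$. Hence there are unit vectors $x_k$ and numbers $\tau_k>0$, $k\ge1$, with
\[
\tau_{k+1}\le4^{-k}\tau_k,\qquad\tau_k\|AT(2\tau_k)x_k\|\ge\tfrac16 .
\]
Put $b_k=\tau_k^{1/2}AT(\tau_k)x_k$. As $\|b_k\|_{X_{-1}}\le M\tau_k^{1/2}$, the series $Bv=\sum_ks_k(v)b_k$ defines $B\in L(U,X_{-1})$.

The operators $A(\lambda-A)^{-1}$, $\lambda(\lambda-A)^{-1}$ and $tAT(t)$ are uniformly bounded for $\lambda,t>0$. Therefore
\begin{equation}\label{eq:upper}
\sqrt\lambda\,\|(\lambda-A)^{-1}b_k\|\lesssim\min\{(\lambda\tau_k)^{1/2},(\lambda\tau_k)^{-1/2}\}.
\end{equation}
The sum over $k$ of the right-hand sides is bounded in $\lambda$, so $B$ is $2$-admissible by \eqref{eq:weiss}. For $\lambda_k=1/\tau_k$ we also have
\[
\tfrac16\tau_k^{-1/2}\le\|T(\tau_k)b_k\|\le\|(\lambda_k-A)T(\tau_k)\|\,\|(\lambda_k-A)^{-1}b_k\|\lesssim\tau_k^{-1}\|(\lambda_k-A)^{-1}b_k\| .
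\]
Thus $\sqrt{\lambda_k}\,\|(\lambda_k-A)^{-1}b_k\|\ge c$ for some $c>0$ independent of $k$. Estimating the remaining terms of the series by \eqref{eq:upper}, we obtain a constant $C$ with
\[
\sqrt{\lambda_k}\,\|G(\lambda_k)v\|\ge c\,|s_k(v)|-C2^{-k}\|v\| .
\]
By (ii) and Theorem~\ref{thm:analytic}, the left-hand side is at most $\|Jv\|$ for some $J\in L(U,H)$. Letting $k\to\infty$ gives $\|Jv\|\ge c\|v\|$ on $U_0$. So $J$ embeds $U_0$ into a Hilbert space.
\end{proof}

\begin{example}[Planar heat equation with integrable sources]
Let $\Omega\subset\R^2$ be a bounded domain, and consider
\[
\dot x=\Delta x+u\ \text{ in }\Omega,\qquad x=0\ \text{ on }\partial\Omega,\qquad X=L^2(\Omega),\quad U=L^1(\Omega).
\]
The kernel of $(\lambda-A)^{-1}$ is nonnegative and bounded above by the corresponding kernel on $\R^2$. By Plancherel's theorem,
\[
\|(\lambda-A)^{-1}\|_{L^1\to L^2}^2\le\frac1{4\pi^2}\int_{\R^2}\frac{d\xi}{(\lambda+|\xi|^2)^2}=\frac1{4\pi\lambda},\qquad\lambda>0 .
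\]
So the identity on $L^2(\Omega)$ extends to an operator $B\in L(U,X_{-1})$, and the system is $L^2$-ISS by \eqref{eq:weiss}.

Suppose that $J$ satisfies condition (ii) of Theorem~\ref{thm:analytic}. Let $(e_n)$ be an orthonormal basis of eigenfunctions, with $Ae_n=-\mu_ne_n$ and $\mu_1\le\mu_2\le\cdots$. Taking $\lambda=\mu_n$ gives $\|Je_n\|^2\ge1/(4\mu_n)$. By the Dunford--Pettis representation, $Jv=\int_\Omega v(y)f(y)\,dy$ for some $f\in L^\infty(\Omega;H)$. Hence
\[
\sum_n\frac1{4\mu_n}\le\sum_n\|Je_n\|^2=\int_\Omega\|f(y)\|^2dy<\infty .
\]
This is impossible, since comparison with a square contained in $\Omega$ shows that $\mu_n\lesssim n$. Thus this $L^2$-ISS system with a self-adjoint generator has no coercive quadratic $L^2$-ISS Lyapunov function.
\end{example}

\section{Summary and closing remarks}

Table~\ref{tab:summary} lists, for each set of hypotheses, exactly those input spaces for which all systems satisfying the hypotheses have a quadratic $L^2$-ISS Lyapunov function of the indicated kind. By Remark~\ref{rem:general}, the table is unchanged if general comparison functions are allowed in the dissipation inequality.

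\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Semigroup & Input operator & Function & Input spaces & Reference\\
\hline
analytic, SC & $p$-admissible, $p<2$ & coercive & all & \cite{MiS23}\\
analytic, SC & $B\in L(U,X_{-1/2})$ & coercive & all & Thm.~\ref{thm:analytic}\\
SC & $p$-admissible, $1<p<2$ & coercive & $U^*$ of cotype 2 & Cor.~\ref{cor:main}\\
left-invertible & $\infty$-admissible & coercive & $U^*$ of cotype 2 & Cor.~\ref{cor:main}\\
arbitrary & $\infty$-admissible & any & $U^*$ of cotype 2 & Cor.~\ref{cor:main}\\
SC, analytic or not & $2$-admissible & coercive & $U\simeq$ Hilbert space & Thm.~\ref{thm:endpoint}\\
\hline
\end{tabular}
\caption{Quadratic converse theorems for exponentially stable semigroups on Hilbert spaces. SC stands for ``similar to a contraction semigroup''.}
\label{tab:summary}
\end{table}

Once $J$ is known, the Lyapunov functions are given by the formulas \eqref{eq:V0} and \eqref{eq:V1}. In Theorem~\ref{thm:positive}, however, $J$ comes from a factorization theorem and is not explicit. It would be useful to compute it for concrete hyperbolic or dispersive equations.

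Finally, Theorem~\ref{thm:endpoint} shows that the Dini condition \eqref{eq:dini} cannot be omitted from Theorem~\ref{thm:positive}(ii) unless $U$ is isomorphic to a Hilbert space. We have not determined the weakest decay of $\kappa$ that suffices for a given input space.

\end{document}
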